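# Sharp asymptotics of the Tracy–Widom distribution at large Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Airy$_\beta$ point process, whose largest point has the Tracy–Widom distribution, as $\beta\to\infty$. Comtet, Le Doussal and Smith found by a saddle-point approximation that the Tracy–Widom density behaves as $e^{-\beta\Phi(a)}$, with $\Phi$ given by a Painlevé II equation. We prove this and determine what multiplies the exponential. For any fixed finite set of points of the process, the joint density has an expansion to all orders in $1/\beta$, uniform on compact sets of distinct ordered positions, with a prefactor in closed form. The expansion holds for the Gaussian $\beta$ ensemble uniformly in the matrix size $N$, so the limits $N\to\infty$ and $\beta\to\infty$ commute order by order. For a single point, the rate function and the prefactor come from one eigenstate of the linear operator $-\partial_r^2+r+2\lambda/r$. This gives the two leading orders of every cumulant. For the largest point and every $\beta>2$, we also prove two-sided bounds on the whole real line.

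## I. Introduction

### A. Background

The ordered eigenvalues $\lambda_1>\dots>\lambda_N$ of the Gaussian $\beta$ ensemble [1] have a density proportional to

$$\prod_{j<l}(\lambda_j-\lambda_l)^\beta\exp\Big(-\frac{\beta N}{4}\sum_j\lambda_j^2\Big).\tag{1}$$

Put $x_j=N^{2/3}(\lambda_j-2)$. For each $\beta>0$ and each fixed $k$, the vector $(x_1,\dots,x_k)$ converges in law to the first $k$ points of the Airy$_\beta$ process [2, Theorem 1.1]. We keep the notation $x_j$ for these points. The law of $x_1$ is the Tracy–Widom distribution, first found for $\beta=1,2,4$ in [3]. The limiting vector has a log-concave density, and the finite-$N$ densities converge to it [4, Corollaries 5 and 6].

At fixed $\beta$, both tails of the Tracy–Widom distribution are now known to all orders by the work of Duan [5]. Liu and Zhang [6] obtained large-gap asymptotics, with constants, for any fixed number of points in the gap. These results send the position to infinity, and do not describe a fixed position as $\beta$ grows.

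When $\beta\to\infty$, the point $x_k$ freezes at the $k$th zero $\zeta_k$ of the Airy function. Its Gaussian fluctuations of size $\beta^{-1/2}$ were found in [7–10]. Deviations of order one were studied by Comtet, Le Doussal and Smith [11], the work closest to ours. From saddle-point approximations for the stochastic Airy operator they obtained, to exponential accuracy, the density $e^{-\beta\Phi(a)}$ for $x_k$, where

$$\Phi(a)=\frac18\int_0^\infty\phi^4\,dt,\qquad \phi''=\big(t+a+\operatorname{sgn}(\zeta_k-a)\,\phi^2\big)\phi,\qquad\phi(0)=\phi(\infty)=0,\tag{2}$$

and $\phi$ has $k-1$ positive zeros. They also treated pairs of points, and computed cumulants up to the fourth. Their derivation has no error estimates and does not give the prefactor. They left open the joint law of any number of points, and the commutation of the two limits at the level of large deviations. We settle these questions here.

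### B. Summary of main results

Fix a set $I$ of $M\ge1$ positive integers, and let $\mathcal C=\{a\in\mathbb R^I: a_i>a_j\text{ for }i<j\}$. Let $f_{N,\beta}(a)$ be the joint density of $(x_i)_{i\in I}$ under (1), and let $f_\beta(a)$ be the corresponding density for the Airy$_\beta$ process.

**Theorem 1.** There are smooth functions $\Phi$, $A>0$, $C_1,C_2,\dots$ on $\mathcal C$, with the Hessian of $\Phi$ positive definite, such that for every compact $K\subset\mathcal C$ and every $R\geq1$,

$$\ln f_\beta(a)=-\beta\Phi(a)+\frac M2\ln\frac{\beta}{2\pi}+\ln A(a)+\sum_{p=1}^{R-1}\frac{C_p(a)}{\beta^p}+O(\beta^{-R})\tag{3}$$

as $\beta\to\infty$, uniformly on $K$. The expansion may be differentiated in $a$ any number of times.

The same holds for $f_{N,\beta}$, with coefficients $\Phi_N,A_N,C_{p,N}$, **uniformly in** $N\ge\max I$. As $N\to\infty$, these coefficients converge to $\Phi,A,C_p$, locally uniformly with all derivatives.

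The functions $\Phi$ and $A$ have a linear description and a nonlinear one.

**Theorem 2.** Let $a\in\mathcal C$.

(i) There is exactly one $F\in\mathbb R^I$ for which

$$y''=\Big(z-2\sum_{i\in I}\frac{F_i}{z-a_i}\Big)y\tag{4}$$

has a nonzero real entire solution that tends to $0$ at $+\infty$ and whose $i$th largest real zero is $a_i$ for each $i\in I$. One has $\nabla\Phi(a)=F$, $\Phi((\zeta_i)_{i\in I})=0$, and

$$A(a)^2=\prod_{i\in I}\frac{y'(a_i)^2}{2}\Bigg/\det_{i,j\in I}\left[\int_{a_i}^\infty\frac{y(z)^2}{z-a_j}\,dz\right].\tag{5}$$

(ii) There is exactly one choice of $\gamma\in\mathbb R^I$ and of real functions $(q_i)_{i\in I}$ on $[0,\infty)$ such that

$$q_i''=(t+a_i+W)q_i,\quad W=2\sum_{j\in I}\gamma_jq_j^2,\quad q_i(0)=0,\quad \lim_{t\to\infty}\frac{q_i(t)}{\operatorname{Ai}(t+a_i)}=1,\tag{6}$$

and $q_i$ has $i-1$ positive zeros. The map $a\mapsto\gamma$ is $C^1$, and

$$\Phi(a)=\frac18\int_0^\infty W^2dt,\qquad A(a)^2=\det\Big(-\frac{\partial\gamma}{\partial a}\Big)\prod_{i\in I}\frac12\int_0^\infty q_i^2\,dt .\tag{7}$$

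For $I=\{k\}$, the substitution $\phi=\sqrt{2|\gamma_k|}\,q_k$ proves the prediction (2). In this case the linear description is especially simple. Let $E_k(\lambda)$ be the $k$th Dirichlet eigenvalue, and $\chi_k(r;\lambda)$ the normalized eigenfunction, of

$$-\partial_r^2+r+\frac{2\lambda}{r}\quad\text{on }L^2(0,\infty).\tag{8}$$

This is the Cornell Hamiltonian of quarkonium physics [12].

**Corollary 3.** Fix $k$ and take $I=\{k\}$. The map $E_k$ is an increasing bijection of $\mathbb R$. If $a=-E_k(\lambda)$, then $\Phi'(a)=-\lambda$. Locally uniformly in $a$ and in $\lambda$,

$$f_\beta(a)=\sqrt{\frac{\beta\,\Phi''(a)}{2\pi}}\;|\chi_k'(0;\lambda)|\;e^{-\beta\Phi(a)}\big(1+O(\beta^{-1})\big),\tag{9}$$

$$\big\langle e^{-\beta\lambda x_k}\big\rangle=|\chi_k'(0;\lambda)|\,\exp\Big(\beta\int_0^\lambda E_k(s)\,ds\Big)\big(1+O(\beta^{-1})\big).\tag{10}$$

For every fixed $n\ge1$, the $n$th cumulant satisfies

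$$(-1)^n\langle x_k^n\rangle_c=\frac{E_k^{(n-1)}(0)}{\beta^{n-1}}+\frac{\partial_\lambda^n\ln|\chi_k'(0;\lambda)|\,\big|_{\lambda=0}}{\beta^{n}}+O(\beta^{-n-1}).\tag{11}$$

The last result is not restricted to compact sets.

**Theorem 4.** Take $I=\{1\}$. For every $\beta>0$, the function $f_\beta(a)e^{\beta\Phi(a)}$ is nondecreasing on $\mathbb R$. For every $\beta>2$, the function

$$f_\beta(a)\exp\Big[\frac{(\beta-2)^2}{\beta-1}\,\Phi\big((1-2/\beta)^{-2/3}a\big)\Big]$$

is nonincreasing on $\mathbb R$. There are absolute constants $C,\beta_0$ such that

$$\big|\ln f_\beta(a)+\beta\Phi(a)-\tfrac12\ln\beta\big|\le C\,(1+\Phi(a))\qquad\text{for all }a\in\mathbb R,\ \beta\ge\beta_0.\tag{12}$$

We work with the Coulomb gas at finite $N$, and several ingredients come from earlier work. The link between electrostatic equilibria and orthogonal polynomials goes back to Stieltjes [13]. Gaussian weights with a jump were studied in [14], and their edge limit was related to Painlevé II in [15]. The differential equations in (6) appear in the work of Claeys and Doeraene [16] on $\beta=2$. For $M=1$, (4) is a confluent Heun equation, and a correspondence between such equations and zeros or poles of Painlevé functions is developed in [17]. Iterating loop equations is a standard route to $1/N$ expansions [18, 5]; we apply it to relative changes of spacings, at large $\beta$. Positive association, used for Theorem 4, is also a tool in [6].

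### C. Outline of the paper

Section II solves the saddle-point problem at finite $N$. Section III bounds its linear response uniformly in $N$. Section IV proves Theorem 1, Sec. V proves Theorem 2 and Corollary 3, and Sec. VI proves Theorem 4. Section VII discusses what remains open. Three auxiliary arguments are in the Appendices.

## II. Representation of the saddle point in terms of orthogonal polynomials

### A. The pinned Coulomb gas

Let $\varepsilon=1/(2N^{1/3})$ and $V(z)=z/(2\varepsilon)+\varepsilon z^2/2$. On $x_1>\dots>x_N$, the density of $x$ is proportional to $e^{-\beta H}$, where

$$H(x)=\sum_jV(x_j)-\sum_{j<l}\ln(x_j-x_l).\tag{13}$$

The gradient and Hessian are

$$F_j(x)=V'(x_j)-\sum_{l\ne j}\frac1{x_j-x_l},\qquad (H''u)_j=\varepsilon u_j+\sum_{l\ne j}\frac{u_j-u_l}{(x_j-x_l)^2}.\tag{14}$$

Thus $H$ is uniformly convex, and it diverges at the boundary of its domain.

Put $m=\max I$ and $J=\{1,\dots,N\}\setminus I$. Let $\zeta^N$ be the minimizer of $H$, and let $\xi=\xi(a)$ be the minimizer under the constraint $x_I=a$. Write $F_j=F_j(\xi)$ and $\Phi_N(a)=H(\xi)-H(\zeta^N)$. Then $\Phi_N$ is convex, $F_i=\partial_i\Phi_N$ for $i\in I$, and $F_j=0$ for $j\in J$.

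At fixed $N$, Laplace's method gives the expansion (3) for $f_{N,\beta}$, with

$$A_N(a)^2=\det H''(\zeta^N)\big/\det H''_{JJ}(\xi).\tag{15}$$

The difficulty is to make its error independent of $N$.

For any configuration $x$, let $Y(z)=e^{-V(z)}\prod_j(z-x_j)$. Expanding $Y''/Y$ in partial fractions gives

$$Y''=\Big(Q_N(z)-2\sum_j\frac{F_j(x)}{z-x_j}\Big)Y,\qquad Q_N=V'^2-(2N+1)\varepsilon=z+\varepsilon^2z^2-\varepsilon.\tag{16}$$

### B. A Gaussian weight with jumps

Let $P(z)=\prod_j(z-\xi_j)$ and $e_j(z)=1/(z-\xi_j)$. The zeros of $P$ cut the line into intervals $L_n=(\xi_{n+1},\xi_n)$, $0\le n\le N$, with $\xi_0=+\infty$ and $\xi_{N+1}=-\infty$. A *step function* will mean a function $c$ with a constant value $c_n$ on each $L_n$.

By counting dimensions, there is a nonzero step function $c$ with

$$\int \varphi\,P\,c\,e^{-2V}dz=0\quad\text{for all polynomials }\varphi\text{ of degree}<N.\tag{17}$$

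The function $cP$ must change sign $N$ times, since otherwise some $\varphi$ would make the integrand nonnegative. Hence all $c_n$ are nonzero and have the same sign. In particular $c$ is unique up to a factor, and we choose $c_N=1$.

Thus $P$ is the monic orthogonal polynomial for the positive weight $ce^{-2V}$. Define

$$h=\int P^2c\,e^{-2V}dz,\qquad y=\frac{Pe^{-V}}{\sqrt{2\varepsilon h}},\qquad \kappa_j=y'(\xi_j)^2 .$$

Then

$$\int cy^2=\frac1{2\varepsilon},\qquad\int cy^2e_j=0,\qquad\int cy^2e_je_l=\delta_{jl}.\tag{18}$$

Only the case $j=l$ does not follow at once from (17) and the definitions. Since $y^2e_j$ vanishes at every $\xi_n$,

$$0=\int c\,(y^2e_j)'=\int cy^2\Big[2e_j\Big(\sum_le_l-V'\Big)-e_j^2\Big]=\int cy^2e_j^2-2\varepsilon\int cy^2,$$

which proves that case.

Next consider $\int c\,(y^2e_j^2)'$. Integrating over each interval gives $(c_j-c_{j-1})\kappa_j$. The same integral equals $2\int cy^2e_j^2(\sum_{l\neq j}e_l-V')$, which is $-2F_j$ by partial fractions and (18). So $c$ jumps only at the pinned points:

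$$c=1-\sigma,\qquad \sigma=\sum_{i\in I}\gamma_i\mathbf 1_{(a_i,\infty)},\qquad\gamma_i=-\frac{2F_i}{\kappa_i}.\tag{19}$$

When $\xi=\zeta^N$ we have $c=1$, and $P$ is a rescaled Hermite polynomial. In that case we write $P_0,h_0,y_0$.

### C. Inverse and determinant of the Hessian

From now on $H''$ is evaluated at $\xi$ unless another argument is shown. Partial fractions give

$$(H''e)_j=e_j^2\Big(V'(z)-\sum_{l\ne j}e_l-F_j\Big).$$

If $F_j=0$, this says that $y^2(H''e)_j=-\frac12(y^2e_j^2)'$. For a step function $\psi$, put $u[\psi]_l=\int\psi y^2e_l\,dz$. We obtain

$$(H''u[\psi])_j=\tfrac12\kappa_j(\psi_{j-1}-\psi_j)\qquad\text{whenever }F_j=0.\tag{20}$$

Let $B$ be the $N\times N$ matrix $B_{jn}=\int_{\xi_n}^\infty y^2e_j\,dz$. Differentiate (17) in $a$ with $\varphi$ fixed, and then take $\varphi=Pe_j$. Moving the jumps contributes nothing, because $P$ vanishes there. By (18) we get $d\xi_j=-\sum_{i\in I}B_{ji}\,d\gamma_i$, and in particular

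$$da=-B_{II}\,d\gamma.\tag{21}$$

Appendix A deduces from (20) that

$$A_N(a)^2=\frac{h_0}{h}\,\frac{\prod_{i\in I}(\kappa_i/2)}{\det B_{II}}.\tag{22}$$

## III. Estimates on the saddle point, uniformly in $N$

We may assume that $K$ is convex and contains $\zeta_I=(\zeta_i)_{i\in I}$ in its interior. We may also assume $N\ge N_0(I,K)$, since Laplace's method covers finitely many $N$. The constants in $\lesssim$ and $\asymp$ depend only on $I$, $K$ and any fixed orders of moments or derivatives.

### A. Spacings

Put $\hat n=1+\min(n,N-n)$ and $g_n=\hat n^{-1/3}$. We use two classical facts about Hermite zeros [13, 19]: $\zeta^N_j\to\zeta_j$ for fixed $j$, and $\zeta^N_n-\zeta^N_{n+1}\asymp g_n$ for $1\le n<N$.

**Lemma 5.** For $a\in K$, one has $|F_i|\lesssim1$ and $\xi_n-\xi_{n+1}\asymp g_n$ for $1\le n<N$.

*Proof.* Let $U(s)=s-\ln(1+s)\ge0$. Since $\nabla H(\zeta^N)=0$,

$$H(x)-H(\zeta^N)=\frac\varepsilon2|x-\zeta^N|^2+\sum_{j<l}U\Big(\frac{x_j-x_l}{\zeta^N_j-\zeta^N_l}-1\Big).$$

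Fix $n_0>m$ with $\zeta_{n_0}<\min_K a_m-1$. Take a trial configuration with $x_I=a$ and $x_j=\zeta_j^N$ for $j\ge n_0$, whose first $n_0$ spacings are $\asymp1$. Only pairs with $j<n_0$ contribute to the sum, and each contributes $O(l^{-4/3})$. Hence $0\le\Phi_N\lesssim1$.

The same holds on a neighborhood of $K$, so convexity bounds $\nabla\Phi_N$. At $x=\xi$, each term of the sum is $\lesssim1$, which gives the spacings. ∎

For $D=|j-l|\ge1$, it follows that

$$|\xi_j-\xi_l|\gtrsim \frac{D}{(\hat\jmath+D)^{1/3}},\qquad\frac{g_j}{|\xi_j-\xi_l|}\lesssim D^{-1}+g_jD^{-2/3}\lesssim D^{-2/3}.\tag{23}$$

We also note that, over any $D$ consecutive indices,

$$\sum g_n\lesssim D^{2/3},\qquad\sum g_n^2\lesssim D^{1/3},\qquad\sum \hat n^{-1}\lesssim\ln(2+D).\tag{24}$$

### B. Size of $y$

Put $d_{jn}=(1+|j-n|)^{-1}+g_n(1+|j-n|)^{-2/3}$.

**Lemma 6.** One has $c\lesssim1$, $\kappa_j\asymp1/g_j$, and

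$$\int_{L_n}y^2\lesssim g_n^2,\qquad\int_{L_n}y^2e_j^2\lesssim d_{jn}^2,\qquad \frac{|\kappa_j^{-1}-\kappa_l^{-1}|}{|\xi_j-\xi_l|}\lesssim\frac1{\hat\jmath}+\frac1{\hat l}.\tag{25}$$

Moreover, $B_{II}$ and its inverse are bounded, and $\Phi_N''\gtrsim\mathrm{Id}$.

*Proof.* For $\xi_j+r$ in either interval adjacent to $\xi_j$,

$$\frac{y(\xi_j+r)}{r\,y'(\xi_j)}=e^{-F_jr-\varepsilon r^2/2}\prod_{l\ne j}\Big(1+\frac r{\xi_j-\xi_l}\Big)e^{-r/(\xi_j-\xi_l)}.\tag{26}$$

Each factor of the product lies in $(0,1]$. So the ratio is $\lesssim1$ on a bounded adjacent interval. By (23) it is $\asymp1$ up to the midpoint of that interval, and for $|r|\le1$ on an unbounded one.

On an unbounded interval the ratio is also $\lesssim e^{-|r|}$. To see this, keep a fixed number of factors, large enough that $\sum_l|\xi_j-\xi_l|^{-1}\ge|F_j|+2$.

Comparing the two expressions for $y$ at a midpoint gives $\kappa_j\asymp\kappa_{j+1}$. Let $\rho_n$ be $g_n$ times the value of $\kappa$ at an endpoint of $L_n$. Then $\rho_n\asymp\rho_{n+1}$ and

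$$\int_{L_n}y^2\asymp\rho_ng_n^2,\qquad\int_{L_n}y^2e_j^2\lesssim\rho_nd_{jn}^2 .$$

The last integral is $\asymp\rho_n$ when $\xi_j$ is an endpoint of $L_n$.

Now $\int cy^2e_j^2=1$ gives $c_n\rho_n\lesssim1$. The intervals with $|n-j|>D$ therefore contribute $O(D^{-1/3})$ to this integral. Fix $D$ so that this contribution is at most $1/2$. Since $c_n=1$ for $n\ge m$, we get $\rho_j\asymp1$ for $j>m+D$, and hence for all $j$. This proves the bounds on $c$, on $\kappa_j$ and on the two integrals.

Write (16) at $x=\xi$ as $y''=Qy$. For $m<n<N$ we have $|Q'|\lesssim1$ on $L_n$, so

$$|\kappa_n-\kappa_{n+1}|=\Big|\int_{L_n}Q'y^2\Big|\lesssim g_n^2 .$$

Thus $|\kappa_n^{-1}-\kappa_{n+1}^{-1}|\lesssim g_n/\hat n$. This bound is trivial for $n\le m$. Summing it, and using the concavity of $\hat n$, gives the last bound in (25).

The entries of $B_{II}$ are bounded by (25). List $I$ as $i_1<\dots<i_M$. Subtracting successive columns gives

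$$\det B_{II}=\int_{t_1>a_{i_1}>t_2>\dots>t_M>a_{i_M}}\det\Big[\frac1{t_p-a_{i_s}}\Big]\prod_py(t_p)^2\,dt .$$

The Cauchy determinant is positive on this domain, so (26) gives $\det B_{II}\gtrsim1$.

Finally, $(\Phi_N'')^{-1}=(H''^{-1})_{II}$, and $H''\gtrsim H''(\zeta^N)$ by Lemma 5. At $\xi=\zeta^N$, (20) holds for all $j$ and gives $(H''^{-1})_{ii}=2B_{ii}/\kappa_i\lesssim1$. Hence $\Phi_N''\gtrsim\mathrm{Id}$. ∎

### C. Linear response

For a pair $b=\{j,l\}$, define its weight and its *strain* under a displacement $u$ by

$$w_b=|j-l|^{-2/3},\qquad\eta_b(u)=\frac{u_j-u_l}{\xi_j-\xi_l}.$$

When $u_I=0$, write $\eta_b(u)=v_b\cdot u_J$ with $v_b\in\mathbb R^J$. Set $\Pi_{bb'}=v_b\cdot(H''_{JJ})^{-1}v_{b'}$. The next estimate is the source of the uniformity in $N$.

**Proposition 7.** For all pairs $b,b'$,

$$|\Pi_{bb'}|\lesssim w_bw_{b'},\qquad\sum_{b'}|\Pi_{bb'}|\,w_{b'}^2\lesssim w_b .\tag{27}$$

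*Proof. Step 1.* Suppose that a step function satisfies

$$|\psi_0|\lesssim1,\qquad|\psi_n-\psi_{n'}|\lesssim\ln(2+|n-n'|).\tag{28}$$

We claim that $u=u[\psi]$ satisfies $|u_j|\lesssim1$ and $|\eta_b(u)|\lesssim w_b$.

By (18),

$$u_j=\int(\psi-\psi_jc)\,y^2e_j,\qquad\eta_{\{j,l\}}(u)=\int(\psi-\psi_jc)\,y^2e_je_l .$$

Since $c\lesssim1$ and $c_n=1$ for $n\ge m$, we have $|\psi_n-\psi_jc_n|\lesssim\ln(2+|n-j|)$. Cauchy–Schwarz on each $L_n$ gives

$$|u_j|\lesssim\sum_n\ln(2+|n-j|)\,g_nd_{jn},\qquad|\eta_{\{j,l\}}|\lesssim\sum_n\ln(2+|n-j|)\,d_{jn}d_{ln}.$$

By (24), the terms with $|n-j|\asymp2^s$ contribute $O((1+s)2^{-s/3})$ to the first sum. Hence $|u_j|\lesssim1$.

Let $D=|j-l|$. If $\hat\jmath\le4D$, then $|\xi_j-\xi_l|\gtrsim D^{2/3}$, and the strain bound follows from the bound on $u$.

If $\hat\jmath>4D$, we use the second sum. For $|n-j|\le2D$ we have $g_n\lesssim D^{-1/3}$, so $d_{jn}\lesssim(1+|n-j|)^{-1}$ and $d_{ln}\lesssim(1+|n-l|)^{-1}$. These terms give $O(D^{-1}\ln^2(2+D))$. For $|n-j|>2D$ we have $d_{ln}\asymp d_{jn}$, and dyadic summation with (24) gives $O(D^{-1}\ln(2+D))$. Both are $\lesssim D^{-2/3}$, which proves the claim.

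*Step 2.* Given numbers $\tau_b$, define $\psi$ by

$$\psi_0=0,\qquad\psi_{j-1}-\psi_j=\frac2{\kappa_j}\sum_{l\ne j}\frac{\tau_{\{j,l\}}}{\xi_j-\xi_l}.$$

Suppose that (28) holds. Add $\sum_{i\in I}\alpha_i\mathbf 1_{(a_i,\infty)}$ to $\psi$, with $\alpha=-B_{II}^{-1}u[\psi]_I$. By Step 1 and Lemma 6, $\alpha$ is bounded, so (28) still holds.

The new vector $u=u[\psi]$ vanishes on $I$. By (20) it solves $H''_{JJ}u_J=\sum_{b'}\tau_{b'}v_{b'}$. Therefore

$$\Big|\sum_{b'}\Pi_{bb'}\tau_{b'}\Big|=|\eta_b(u)|\lesssim w_b .$$

*Step 3.* It remains to check (28) in two cases.

Suppose first that $\tau$ is supported on one pair $b'$, with value $1/w_{b'}$. Then $\psi$ has two jumps, and both are bounded by (23). This proves the first bound in (27).

Suppose next that $|\tau_b|\le w_b^2$ for all $b$. For $S=\{n+1,\dots,n'\}$,

$$\frac{\psi_n-\psi_{n'}}2=\sum_{\substack{j,l\in S\\ j<l}}\tau_{\{j,l\}}\frac{\kappa_j^{-1}-\kappa_l^{-1}}{\xi_j-\xi_l}+\sum_{j\in S,\ l\notin S}\frac{\tau_{\{j,l\}}}{\kappa_j(\xi_j-\xi_l)}.$$

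By (25), the first sum is $O(\sum_{j\in S}1/\hat\jmath)$. By (23), each term of the second is $O(|j-l|^{-2})$. Both sums are therefore $O(\ln(2+|S|))$. Choosing $\tau_{b'}=w_{b'}^2\operatorname{sgn}\Pi_{bb'}$ proves the second bound in (27). ∎

## IV. Large-$\beta$ behavior of the joint distributions

In this section, averages $\langle\cdot\rangle$ and norms $\|\cdot\|_p$ refer to the law of $x$ given $x_I=a$. We write $\eta_b=\eta_b(x-\xi)$.

### A. Size of the fluctuations

From (14),

$$\nabla_JH(x)=H''_{JJ}(x-\xi)_J-\sum_b\frac{\eta_b^2}{1+\eta_b}\,v_b .$$

Integrate by parts in the direction $(H''_{JJ})^{-1}v_b$. The density vanishes on the boundary, so for every polynomial $\varphi$ in the strains,

$$\langle\eta_b\,\varphi\rangle=\sum_{b'}\Pi_{bb'}\Big\langle\frac{\eta_{b'}^2}{1+\eta_{b'}}\,\varphi+\frac1\beta\frac{\partial\varphi}{\partial\eta_{b'}}\Big\rangle.\tag{29}$$

**Lemma 8.** For every integer $p\ge1$ and all $\beta\ge\beta_0(I,K,p)$,

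$$\|\eta_b\|_p\lesssim w_b\beta^{-1/2},\qquad\|(1+\eta_b)^{-1}\|_p\le4 .$$

*Proof.* Pairs inside $I$ have zero strain, so we ignore them. We use two standard facts [20]. By Prékopa's theorem, marginals of log-concave functions are log-concave. By Borell's inequality, a log-concave real random variable satisfies $\|X\|_p\lesssim\|X\|_2$, with a constant depending only on $p$. In particular this applies to $\eta_b$.

The function $e^{-\beta H}/(x_j-x_l)^\beta$, for $j<l$, is still log-concave. Hence $X=1+\eta_b$ has a density of the form $X^\beta$ times a log-concave function. Compare it with the Gamma density of shape $\beta+1$ and the same mean, as in [21]. The ratio of the two densities is log-concave. Unless they coincide, their difference thus has the sign pattern $-,+,-$.

Subtracting the chord through the two crossing points shows that convex functions have a larger average under the Gamma law. Applied to $X^{-p}$, this gives

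$$\|X^{-1}\|_p\le\frac{\beta+1}{(\beta+1-p)\langle X\rangle}\le\frac2{\langle X\rangle}\qquad(\beta\ge2p).\tag{30}$$

Let $\mu(\beta)=\max_b\|\eta_b\|_2/w_b$. If $\mu\le1/2$ and $\beta\ge8$, then $\langle X\rangle\ge1/2$. Hölder's inequality, Borell's inequality and (30) then give $\|\eta_b^2/(1+\eta_b)\|_2\lesssim\mu^2w_b^2$. Taking $\varphi=\eta_b$ in (29) and using (27), we obtain

$$\mu^2\le C(\mu^3+\beta^{-1}),\qquad C=C(I,K)\ge1 .$$

Thus $\mu\le1/(2C)$ implies $\mu^2\le2C/\beta$. In particular, $\mu\neq1/(2C)$ for $\beta>8C^3$.

At fixed $N$ and $a$, the function $\mu(\beta)$ is continuous and tends to $0$ as $\beta\to\infty$. It therefore stays below $1/(2C)$ for all $\beta>8C^3$. This threshold does not depend on $N$ or $a$, and the lemma follows. ∎

### B. Moments to all orders

We claim that, for all integers $n,s\ge0$ and all pairs $b_1,\dots,b_n$,

$$\langle\eta_{b_1}\cdots\eta_{b_n}\rangle=w_{b_1}\cdots w_{b_n}\Big[\mathcal P(1/\beta)+O\big(\beta^{-(n+s)/2}\big)\Big].\tag{31}$$

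Here $\mathcal P$ is a polynomial that may depend on $N$, $a$ and the pairs. Its degree, its coefficients and the error constant are bounded in terms of $I,K,n,s$.

For $s=0$ this is Lemma 8, and for $n=0$ it is trivial. Assume it for $s$ and all $n$. We prove it for $s+1$ by induction on $n$. In (29), take $b=b_1$ and $\varphi=\eta_{b_2}\cdots\eta_{b_n}$, and insert

$$\frac{\eta^2}{1+\eta}=\sum_{p=2}^{s+1}(-\eta)^p+\frac{(-\eta)^{s+2}}{1+\eta}.$$

The finite sum produces moments of degree at least $n+1$, to which the case $s$ applies. The last term is bounded by Lemma 8. All these terms carry a factor $w_{b'}^2$, so (27) sums them to a factor $w_{b_1}$. Their errors are of order $\beta^{-(n+s+1)/2}$.

The derivative terms in (29) are $\beta^{-1}\Pi_{b_1b_j}$ times moments of degree $n-2$. The induction on $n$ and the first bound in (27) give the same order of error. This proves (31).

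### C. Proof of Theorem 1

For $i\in I$, differentiating the integral that defines $f_{N,\beta}$ gives

$$-\frac1\beta\,\partial_i\ln f_{N,\beta}(a)=\langle F_i(x)\rangle,\qquad F_i(x)=F_i+\sum_{l\ne i}\frac1{\xi_i-\xi_l}\,\frac{\eta_{\{i,l\}}}{1+\eta_{\{i,l\}}}.\tag{32}$$

By (23), $\sum_lw_{\{i,l\}}/|\xi_i-\xi_l|\lesssim1$. So (31) and Lemma 8 expand $\langle F_i(x)\rangle$ to all orders in $1/\beta$, with leading term $F_i$. Integrating in $a$, we find that

$$G_\beta(a)=-\beta^{-1}\ln\big[f_{N,\beta}(a)/f_{N,\beta}(\zeta_I)\big]$$

has an expansion to all orders, uniform in $a\in K$ and in $N$. Its leading term is $\Phi_N(a)-\Phi_N(\zeta_I)$.

We also need a crude bound on derivatives. For $\beta>n$, the function $e^{-\beta H}$, extended by zero, is $C^n$. A derivative of $f_{N,\beta}$ of order $n$, divided by $f_{N,\beta}$, is therefore the average of a polynomial in $\beta$ and in derivatives of $H$ with respect to $x_I$.

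The first derivatives of $H$ have bounded moments by (32). The higher ones are controlled by $1+\sum_{i\in I}\sum_{l\neq i}|x_i-x_l|^{-p}$ with $p\ge2$, which has bounded moments by Lemma 8 and (23). Hence $\|G_\beta\|_{C^n(K)}\lesssim\beta^n$. By Appendix B, the coefficients of $G_\beta$ are bounded in every $C^n(K)$, and its expansion holds in these norms.

The normalization is fixed by

$$1/f_{N,\beta}(\zeta_I)=\int_{\mathcal C} e^{-\beta G_\beta(a)}\,da .$$

This integral has the fixed dimension $M$. The minimum point $\zeta^N_I$ of $\Phi_N$ stays inside $K$, and $\Phi_N''\gtrsim\mathrm{Id}$. Since $G_\beta$ is convex, the complement of $K$ contributes an exponentially small fraction. Laplace's method thus applies uniformly in $N$. This proves (3) for $f_{N,\beta}$ with uniform errors. By uniqueness of asymptotic expansions, $A_N$ is the function in (15).

Finally, fix a large $\beta$ and let $N\to\infty$. The derivative bounds and the convergence in law [2] give $\ln f_{N,\beta}\to\ln f_\beta$ in $C^n(K)$. The coefficients are bounded in every $C^n(K)$, so they have subsequential limits. Any such limit provides an asymptotic expansion of $\ln f_\beta$, and is therefore unique. So the coefficients converge, and (3) holds for $f_\beta$. The lower bound on the Hessian passes to the limit. ∎

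## V. The rate function and the prefactor

In this section the finite-$N$ objects of Sec. II carry a subscript $N$.

### A. The linear problem

We prove Theorem 2(i).

*Existence.* Formula (26) with $j=1$ holds for complex $r$. Since $|(1+s)e^{-s}|\le e^{|s|^2/2}$, the functions $y_N$ are locally bounded in $\mathbb C$. Pass to a subsequence along which $y_N$, $\gamma_N$ and each $\xi_j$ converge.

The limit $y$ is nonzero because $\kappa_1\asymp1$. By Hurwitz's theorem and Lemma 5, its zeros are the limits of the $\xi_j$, which are distinct. The proof of Lemma 6 gives $|y_N(z)|\lesssim e^{-z/2}$ for $z\ge a_m$. By (16), $y$ solves (4) with $F=\nabla\Phi(a)$. Also $\Phi(\zeta_I)=\lim\Phi_N(\zeta_I^N)=0$.

*The prefactor.* A monic orthogonal polynomial has the least norm among monic polynomials of its degree. Testing $P_0$ against the weight $ce^{-2V}$, and $P$ against $e^{-2V}$, gives

$$h\le h_0\Big(1-2\varepsilon\int\sigma_Ny_0^2\Big),\qquad h_0\le h\Big(1+2\varepsilon\int\sigma_Ny_N^2\Big).$$

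Both integrals are bounded by Lemma 6, so $h/h_0\to1$. Dominated convergence in (22) now gives (5).

*Uniqueness.* We use the argument of Klein's oscillation theorem [22]. Suppose that $(F,y)$ and $(\tilde F,\tilde y)$ are two solutions with $F\ne\tilde F$. The rational function $\sum_i(F_i-\tilde F_i)/(z-a_i)$ has at most $M-1$ zeros. It thus has a strict sign on one of the $M$ intervals into which the $a_i$ cut $(a_m,\infty)$.

Both solutions vanish at the ends of that interval, and their Wronskian vanishes there too. By Sturm's comparison theorem, one solution has more zeros inside the interval than the other. But these numbers are fixed by $I$, a contradiction. Given $F$, the decaying solution is unique up to a factor. ∎

### B. Relation with the Painlevé II equation

We prove Theorem 2(ii).

*Uniqueness.* Take any solution of (6) with the required numbers of zeros. Its potential $W$ decays faster than exponentially. Put $Z=t+z+W(t)$. The usual Volterra equation gives a solution $q(t,z)$ of $q_{tt}=Zq$, entire in $z$, such that $q/\operatorname{Ai}(t+z)\to1$ as $t\to\infty$. The first derivatives of this ratio tend to $0$, and $q(0,z)=O(\operatorname{Ai}(z))$ as $z\to+\infty$.

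We have $q_i=q(\cdot,a_i)$. The zeros of $y(z):=q(0,z)$ are minus the Dirichlet eigenvalues of $-\partial_t^2+t+W$. By Sturm's oscillation theorem, $a_i$ is the $i$th largest of them.

Set $\ell=1-\sum_i\gamma_iq_i^2/(z-a_i)$. The third-order equation satisfied by each $q_i^2$ gives

$$-\tfrac12\ell_{ttt}+2Z\ell_t+Z_t\ell=Z_t-2\sum_i\gamma_i(q_i^2)_t=1 .$$

Hence $q_z$ and $\ell q_t-\frac12\ell_tq$ have the same image $q$ under $\partial_t^2-Z$. Their difference is $o(q)$ at infinity, so

$$q_z=\ell q_t-\tfrac12\ell_tq .$$

Evaluate this identity and its $t$-derivative at $t=0$, where $\ell=1$ and $\ell_t=W=0$. We obtain

$$y'(z)=q_t(0,z),\qquad y''=\Big(z+\sum_i\frac{\gamma_iq_i'(0)^2}{z-a_i}\Big)y .\tag{33}$$

By part (i), $\gamma_iq_i'(0)^2=-2\partial_i\Phi(a)$. This fixes the signs of the $\gamma_i$. It also fixes, up to sign, the initial data of the functions $\sqrt{|\gamma_i|}\,q_i$, which solve a closed system of differential equations. So $W$ is unique, and then so are the $q_i$ and the $\gamma_i$.

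*Existence.* Let $\mathsf K_N$ be the orthogonal projection onto $\{\varphi e^{-V}:\deg\varphi<N\}$. Equation (17) says that $\mathsf K_N(c\,y_N)=0$. Since $\deg(P-P_0)<N$,

$$y_N=(h_0/h)^{1/2}y_0+\mathsf K_N(\sigma_Ny_N).$$

The classical edge asymptotics of Hermite functions [13, 23] state that $y_0\to\operatorname{Ai}$ and that the kernel of $\mathsf K_N$ tends to the Airy kernel $\mathsf K_{\rm Ai}$. The convergence is locally uniform, with uniform bounds on right half-lines. The subsequential limit of Sec. V A therefore satisfies

$$y=\operatorname{Ai}+\mathsf K_{\rm Ai}(\sigma y),\qquad\sigma=\sum_i\gamma_i\mathbf 1_{(a_i,\infty)}\le1 .$$

Appendix C extends $y$ to a function $q(t,z)\sim\operatorname{Ai}(t+z)$ with $q(0,z)=y(z)$ and

$$q_{tt}=\Big(t+z+2\sum_i\gamma_iq(t,a_i)^2\Big)q .$$

Since $a_i$ is the $i$th zero of $y$, the function $q_i=q(\cdot,a_i)$ is the $i$th Dirichlet eigenfunction. It has $i-1$ positive zeros, so (6) is solved.

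*The formulas (7).* By uniqueness, $\gamma_N$ and $y_N$ converge along the full sequence. The same argument applies along any sequence $a^{(N)}\to a$. So $\gamma_N$ and $B_{II}$ converge locally uniformly in $a$. Hence $\gamma$ is $C^1$, and (21) holds in the limit.

Integrating $\partial_t(qq_{tz}-q_tq_z)=q^2$ at $z=a_i$ and using (33) gives

$$\int_0^\infty q_i^2\,dt=q_i'(0)^2=y'(a_i)^2 .$$

With (21), this turns (5) into the second formula of (7).

First-order perturbation of the eigenvalue $-a_i$ gives $\int q_i^2\,dW=-da_i\int q_i^2$, where $d$ denotes the differential in $a$. Therefore

$$d\Big(\frac18\int W^2\Big)=\frac12\sum_i\gamma_i\int q_i^2\,dW=-\frac12\sum_i\gamma_iq_i'(0)^2\,da_i=d\Phi .$$

Both $W$ and $\Phi$ vanish at $a=\zeta_I$, which proves the first formula. ∎

### C. A single eigenvalue and its cumulants

We prove Corollary 3. By Hardy's inequality, (8) is an analytic family of operators with simple eigenvalues, and

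$$E_k'(\lambda)=2\int_0^\infty\frac{\chi_k^2}{r}\,dr>0 .$$

For $I=\{k\}$, put $r=z-a$ and $\lambda=-\Phi'(a)$. Then (4) is the eigenvalue equation of (8) with eigenvalue $-a$. The solution has $k-1$ zeros in $r>0$, so $E_k(\lambda)=-a$ and $y$ is proportional to $\chi_k$. Since $a$ is arbitrary, $E_k$ is onto.

Formula (5) becomes $A^2=\chi_k'(0)^2/E_k'=\Phi''\chi_k'(0)^2$, which is (9).

Next apply Laplace's method to $\int e^{-\beta\lambda a}f_\beta(a)\,da$. Log-concavity lets us discard the region outside a compact interval. The logarithm of the integral thus has an expansion to all orders, whose first terms give (10). Its $n$th derivative in $\lambda$ is $(-\beta)^n$ times a cumulant of the tilted law. That law has bounded moments, again by log-concavity. So Appendix B allows termwise differentiation, which gives (11). ∎

As a check, multiply the eigenvalue equation by $\chi_k'$ and integrate. This gives $\chi_k'(0)^2=1-2\lambda\int\chi_k^2r^{-2}dr$. The two lowest cases of (11) then read

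$$\langle x_k\rangle=\zeta_k+\frac1\beta\int_0^\infty\frac{\operatorname{Ai}(r+\zeta_k)^2}{r^2\operatorname{Ai}'(\zeta_k)^2}\,dr+O(\beta^{-2}),\qquad \operatorname{Var}x_k=\frac2\beta\int_0^\infty\frac{\operatorname{Ai}(r+\zeta_k)^2}{r\operatorname{Ai}'(\zeta_k)^2}\,dr+O(\beta^{-2}).$$

For $k=1$ the first integral is numerically $1.1248$, matching the correction to the mean in [8, 11]. The second integral is the one obtained by Andraus, Hermann and Voit [9] with the limits taken in the opposite order.

## VI. Bounds on the Tracy–Widom density on the whole line

We prove Theorem 4. Take $I=\{1\}$, fix $N$ and $a$, and condition on $x_1=a$. Put

$$\bar F=\langle F_1(x)\rangle=-\beta^{-1}(\ln f_{N,\beta})'(a).$$

Let $\theta=1$, or let $\theta=1-1/\beta$ with $\beta>2$. Denote by $\langle\cdot\rangle_\theta$ the average under the conditional law reweighted by $\prod_{j\ge2}(a-x_j)^{\beta(\theta-1)}$. For $r=z-a>0$, set

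$$Y(z)=r^\theta e^{-V(z)}\prod_{j\ge2}(z-x_j).$$

The calculation that gave (16) now gives

$$\frac{Y''}Y=Q_N+2(1-\theta)\varepsilon-\frac{\theta(1-\theta)}{r^2}-\frac{2\theta F_1(x)}r-2\sum_{j\ge2}\frac{F_j(x)+(1-\theta)/(x_j-a)}{z-x_j}.$$

The numerator in the last sum is $-\beta^{-1}\partial_j$ of the logarithm of the reweighted density. Also, $Y/(z-x_j)$ does not depend on $x_j$. After multiplication by $Y$, that sum therefore has average zero. The positive function $\bar Y=\langle Y\rangle_\theta$ satisfies

$$\bar Y''=\Big(Q_N+2(1-\theta)\varepsilon-\frac{\theta(1-\theta)}{r^2}-\frac{2\theta\tilde F(z)}r\Big)\bar Y,\qquad\tilde F(z)=\frac{\langle F_1(x)Y\rangle_\theta}{\langle Y\rangle_\theta}.\tag{34}$$

The conditional density is log-supermodular [4, Theorem 8]. By the FKG inequality, two increasing functions of $x_2,\dots,x_N$ have nonnegative covariance. The function $F_1(x)$ is decreasing in these variables.

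**The case $\theta=1$.** Here $\tilde F$ is the conditional average of $F_1(x)$ with the extra weight $\prod_{j\ge2}(z-x_j)$, which is decreasing. Hence $\tilde F\ge\bar F$.

The function $y$ of Sec. II is positive for $r>0$ and solves $y''=(Q_N-2\Phi_N'(a)/r)y$. Therefore

$$0=\int_a^\infty(\bar Y''y-\bar Yy'')\,dz\le2\big(\Phi_N'(a)-\bar F\big)\int_a^\infty\frac{\bar Yy}r\,dz .$$

So $\bar F\le\Phi_N'(a)$, and $f_{N,\beta}e^{\beta\Phi_N}$ is nondecreasing. Letting $N\to\infty$, with [4, Corollary 6], proves the first statement.

**The case $\theta=1-1/\beta$.** Now the extra weight is $\prod_{j\ge2}(1+r/(a-x_j))$, which is increasing. Hence $\tilde F\le\bar F$.

Multiply (34) by $\bar Y$ and integrate. There is no boundary term, since $\theta>1/2$. Use $Q_N\ge z-\varepsilon$ and Hardy's inequality $\int\bar Y^2/r^2\le4\int\bar Y'^2$. With $\nu=1-2/\beta$ we have $1-4\theta(1-\theta)=\nu^2$, so

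$$\int_0^\infty\Big[\nu^2\bar Y'^2+\Big(r+a-\varepsilon-\frac{2\theta\bar F}r\Big)\bar Y^2\Big]dr\le0 .$$

Rescale $r$ by $\nu^{2/3}$. The variational principle for (8) gives $E_1(-\theta\nu^{-4/3}\bar F)\le-\nu^{-2/3}(a-\varepsilon)$. By Corollary 3 this means

$$\bar F\ge\theta^{-1}\nu^{4/3}\,\Phi'\big(\nu^{-2/3}(a-\varepsilon)\big).$$

Integrate in $a$ and let $N\to\infty$. Since $\beta\nu^2/\theta=(\beta-2)^2/(\beta-1)$, the second statement follows.

**Proof of (12).** As $\lambda\to+\infty$, the potential in (8) is at least $2\sqrt{2\lambda}$, and a trial function on $[\sqrt\lambda,2\sqrt\lambda]$ shows that $E_1\asymp\sqrt\lambda$. For $\lambda<0$, comparison with the hydrogen atom gives $-\lambda^2\le E_1\le-\lambda^2+3/(2|\lambda|)$.

Hence $|\Phi'(a)|\asymp a^2$ at $-\infty$ and $\Phi'(a)\asymp\sqrt a$ at $+\infty$. So $|a\Phi'(a)|\lesssim1+\Phi(a)$, and uniformly on $\mathbb R$, for large $\beta$,

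$$\frac{(\beta-2)^2}{\beta-1}\,\Phi(\nu^{-2/3}a)=\beta\Phi(a)+O(1+\Phi(a)).$$

Compare both monotone functions with their values at $\zeta_1$. There Theorem 1 gives $\ln f_\beta(\zeta_1)=\frac12\ln\beta+O(1)$, and (12) follows. ∎

## VII. Discussion

The large-deviation formula of [11] is the first term of a complete expansion. This expansion holds for any fixed set of edge eigenvalues and is uniform in the matrix size. In particular, $N$ and $\beta$ may tend to infinity at any relative speed, provided that $\Phi_N$ is kept in the exponent. Both the uniformity and the closed form of the prefactor rest on the explicit inversion (20) of the Hessian.

We have not proved that (3) is uniform when positions go to infinity or merge, or when the indices grow. Outside compact sets our result is Theorem 4, which concerns the largest eigenvalue and does not identify the prefactor. A version of (9) that is uniform in $a$ would join the present results to the fixed-$\beta$ tails of [5, 6]. Closed forms for the higher coefficients $C_p$ also remain to be found.

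## Appendix A: The determinant of the Hessian

Replace the rows of $H''$ indexed by $I$ with the corresponding rows of the identity matrix, and multiply on the right by $B$. By (20), the row of index $j\in J$ of the product is $\kappa_j/2$ times the $j$th unit vector. Hence

$$\det H''_{JJ}\,\det B=\det B_{II}\prod_{j\in J}\frac{\kappa_j}2 .\tag{A1}$$

To compute $\det B$, put $e_0=1$ and $T_{jn}=\int_{L_n}y^2e_j$ for $0\le j,n\le N$. Replace the last column of $T$ by the combination of all columns with coefficients $c_n$. By (18) it becomes $(1/(2\varepsilon),0,\dots,0)$. The columns of $B$ are partial sums of the remaining columns, so $|\det B|=2\varepsilon|\det T|$. By multilinearity,

$$\det T=\int_{L_0\times\dots\times L_N}\det[e_j(t_n)]\prod_ny(t_n)^2\,dt .$$

We use the change of variables behind the Dixon–Anderson integral [23, Chap. 4]:

$$\frac{\prod_n(z-t_n)}{P(z)}=z-\omega_0-\sum_{j=1}^N\frac{\omega_j}{z-\xi_j}.$$

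It is a diffeomorphism from $L_0\times\dots\times L_N$ onto $\mathbb R\times(0,\infty)^N$. Taking residues and expanding at infinity gives $\partial\omega_0/\partial t_n=1$ and $\partial\omega_j/\partial t_n=\omega_je_j(t_n)$ for $j\geq1$. It also gives

$$\prod_n|P(t_n)|=\prod_{j\ge1}\omega_j|P'(\xi_j)|,\qquad\sum_nV(t_n)=V(\omega_0)+\sum_{j\ge1}\big(V(\xi_j)+\varepsilon\omega_j\big).$$

Consequently,

$$|\det B|=\frac{\prod_j\kappa_j}{h}\int e^{-2V(\omega_0)}\prod_{j\ge1}\omega_je^{-2\varepsilon\omega_j}\,d\omega .$$

The last integral depends only on $N$. We have $\det B_{II}>0$ by the Cauchy determinant formula in the proof of Lemma 6. So (A1) becomes

$$\det H''_{JJ}=\Omega_N\,h\,\frac{\det B_{II}}{\prod_{i\in I}(\kappa_i/2)},$$

with $\Omega_N$ depending only on $N$. The same calculation with no pinned points gives $\det H''(\zeta^N)=\Omega_Nh_0$. Inserting both into (15) proves (22).

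## Appendix B: Differentiating an asymptotic expansion

**Lemma 9.** Let $K$ be compact and convex with nonempty interior. Suppose that $G_\beta\sim\sum_{p\ge0}G^{(p)}\beta^{-p}$ to all orders in $C^0(K)$. Suppose also that, for each $n$, the norm $\|G_\beta\|_{C^n}$ grows at most polynomially as $\beta\to\infty$. Then the $G^{(p)}$ are smooth and the expansion holds in every $C^n(K)$. If the hypotheses are uniform in a parameter, so is the conclusion.

*Proof.* We use the interpolation inequality $\|G\|_{C^n}^2\lesssim\|G\|_{C^0}\|G\|_{C^{2n}}$. Suppose that $\|G_\beta\|_{C^{2n}}=O(\beta^s)$, and take an integer $R>s$. A fixed linear combination $S_\beta$ of $G_\beta,G_{2\beta},\dots,G_{R\beta}$ equals $G^{(0)}+O(\beta^{-R})$ in $C^0$. Hence

$$\|S_{2\beta}-S_\beta\|_{C^n}=O(\beta^{(s-R)/2}).$$

Summing over dyadic $\beta$ shows that $G^{(0)}\in C^n$, with a uniform bound. Repeating the argument with $\beta(G_\beta-G^{(0)})$ treats $G^{(1)}$, and so on. Finally, apply the interpolation inequality to a remainder of sufficiently high order. ∎

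## Appendix C: From the integral equation to Painlevé II

The following calculation is that of Tracy and Widom [3]; see also [16]. We include it because our $\sigma$ can be negative.

For $t\ge0$, let $\alpha(z)=\operatorname{Ai}(t+z)$, and let $\mathsf K$ be the operator on $L^2(a_m,\infty)$ with kernel

$$\mathsf K(z,z')=\int_t^\infty\operatorname{Ai}(s+z)\operatorname{Ai}(s+z')\,ds=\frac{\alpha(z)\alpha'(z')-\alpha'(z)\alpha(z')}{z-z'}.$$

This operator is nonnegative and has norm less than $1$. Since $\sigma\le1$, we have $\mathsf K^{1/2}\sigma\mathsf K^{1/2}\le\mathsf K$, so $\mathsf R=(1-\mathsf K\sigma)^{-1}$ exists.

Put $q=\mathsf R\alpha$ and $p=\mathsf R\alpha'$, extended to all $z$ by their integral equations. Then $q(0,z)=y(z)$. The first expression for the kernel shows that $q/\alpha\to1$ as $t\to\infty$.

Let $u=\int\sigma\alpha q$ and $v=\int\sigma\alpha p=\int\sigma\alpha'q$. The two expressions for the kernel give

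$$\partial_t\mathsf K=-\alpha\otimes\alpha,\qquad zq-\mathsf R(z\alpha)=vq-up .$$

It follows that

$$q_t=p-uq,\qquad p_t=(t+z-2v)q+up,\qquad u_t=2v-u^2,$$

and hence $q_{tt}=(t+z-2u_t)q$.

It remains to identify $u_t$. The kernel depends only on $t+z$ and $t+z'$. Integration by parts in $q=\alpha+\mathsf K\sigma q$ therefore gives

$$q_t-q_z=-\sum_i\gamma_i\,q(t,a_i)\,\mathsf R\mathsf K(\cdot,a_i).$$

One more integration by parts, and the symmetry of $\sigma\mathsf R$, give

$$u_t=\int\sigma\alpha\,(q_t-q_z)-\sum_i\gamma_i\,\alpha(a_i)\,q(t,a_i)=-\sum_i\gamma_i\,q(t,a_i)^2 .$$

This is the equation used in Sec. V B.
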